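# A Short Proof of the Efficiency Theorem for Splitting Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting Sequential Monte Carlo was introduced by Vaisman, Kroese and Gertsbakh to estimate very small network failure probabilities. We derive its unbiasedness and its efficiency guarantee from a single quantity whose mean is preserved by every step of the algorithm. Unbiasedness needs only an integrable payoff. The efficiency guarantee concerns trajectories of at most $n$ steps, whose nonnegative payoff and one-step stopping probabilities depend only on their length. If all nonzero stopping and continuation probabilities are at least $\delta$, then a budget of $\lceil n/\delta\rceil$ trajectories gives a squared coefficient of variation of at most $\mathrm e-1$. The original analysis gives $2n\mathrm e$. The proof is self-contained and rests on one variance inequality for a single round.

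*Keywords:* Network Reliability, Sequential Monte Carlo, Multilevel Splitting, Martingales, Rare Events

## 1. Introduction

A well-designed network seldom fails, which makes its failure probability difficult to estimate by simulation. Consider a graph whose edges fail independently, together with a set of terminal vertices. The *unreliability* $\bar r$ is the probability that the surviving edges do not connect the terminals. Computing it exactly is #P-hard [2]. Feng, Fu and Guo [3] recently showed that even approximating it is #BIS-hard, for two terminals and a common edge failure probability. General performance guarantees are therefore not to be expected.

Vaisman, Kroese and Gertsbakh [1] combined Permutation Monte Carlo (PMC) [4] with multilevel splitting [5, 6]. Their Splitting Sequential Monte Carlo (SSMC) algorithm applies to any sequential sampling procedure of bounded length. They proved that it is unbiased. Their main result [1, Theorem 3.2] bounds its coefficient of variation (CV) by a polynomial when the process behaves identically across each level and its transition probabilities are not too small. A fully polynomial randomized approximation scheme (FPRAS) for a particular family of networks follows.

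The proof in [1] expands the estimator into a sum of products of binomial proportions. It bounds the squared mean from below and the second moment from above, and then compares the two sums. Unbiasedness has a separate proof, which relies on the corresponding theorem for basic splitting. Related estimators have been analyzed by product formulas [6, 7], coalescent tree expansions [8], concentration inequalities for an independent-sample variant [9], and recursions over sets of tree nodes [10].

Here we do not expand the estimator. We follow the payoff already collected plus the expected payoff of the trajectories still running. Each step preserves the mean of this quantity, which proves unbiasedness. Under the efficiency hypotheses, splitting does not change the quantity at all, and simulation replaces $B$ of its terms by independent bounded variables. This proves efficiency. The argument needs no independence between levels, no binomial moments and no earlier splitting theorem, and it saves a factor $2n$ in the second moment.

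The device itself is not new. Martingales of this kind are standard for particle methods [11], and the "predictions" of [3] use the same idea for a different reliability algorithm. Our contribution is the resulting short proof of the theorems of [1].

The hypotheses of [1, Theorem 3.2] are printed loosely, and the statement is false if they are read literally. We prove it under the hypotheses that its original proof uses, in slightly weaker form. Appendix A gives the correspondence and the counterexamples.

Section 2 recalls PMC and the network family of interest. Section 3 contains the algorithm and the proofs. Section 4 compares our bound with a published experiment, and Section 5 concludes.

## 2. Permutation Monte Carlo

This section is needed only for the network application. Suppose that each of the $m$ edges fails with the same probability $q$, and that the terminals are connected when no edge fails. PMC reveals the edges in uniformly random order. It stops at the *anchor* $T$, the first step at which the revealed edges connect the terminals.

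Let $U\sim\mathsf{Bin}(m,1-q)$ be independent of the order, and declare the first $U$ edges to be working. This produces independent edge states with the correct law, and the network is down exactly when $U<T$. Hence

$$
\bar r=\mathbb E(H_T),\qquad H_t=\mathbb P(U<t)=\sum_{k=0}^{t-1}\binom mk(1-q)^kq^{m-k}. \tag{1}
$$

In the birth-time formulation of [1, 4], $H_t$ is the probability that the $t$-th edge is born after time 1.

**Example 2.1 (The networks $\mathfrak S(n)$ of [1]).** Two terminals are joined by one edge and by $n$ internally disjoint paths of length two, so $m=2n+1$. Suppose that $t-1$ revealed edges have not connected the terminals. They must then lie on $t-1$ different paths of length two. Exactly $t$ of the remaining $2n+2-t$ edges complete a connection. Whatever the history, the probability of continuing past step $t$ is therefore

$$
p_t=1-\frac{t}{2n+2-t},\qquad t=1,\dots,n+1. \tag{2}
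$$

## 3. The Splitting Sequential Monte Carlo

A trajectory $\mathbf x=(x_1,\dots,x_t)$ is built one coordinate at a time, starting from the empty trajectory $()$. Its coordinates determine whether it is *finished*. An unfinished trajectory $\mathbf x$ of length $t-1$ is extended by drawing $X_t\sim f_t(\cdot\mid\mathbf x)$, and every trajectory finishes within $n$ steps. Let $\mathbf X$ be the finished trajectory and $T$ its length. Given a real payoff function $H$, we wish to estimate $\ell=\mathbb E(H(\mathbf X))$.

**Algorithm 3.1 (SSMC [1]).** *Given a budget $B\geqslant1$, proceed as follows.*

1. ***(Initialization)*** *Let $\mathcal W$ be a list of $B$ empty trajectories. Set $C\leftarrow0$ and $w\leftarrow1/B$.*
2. ***(Simulation)*** *Extend the members of $\mathcal W$ independently by one coordinate. Remove each $\mathbf x$ that has finished, and add $wH(\mathbf x)$ to $C$.*
3. ***(Stopping)*** *Let $b=|\mathcal W|$. If $b=0$, return $C$.*
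4. ***(Splitting)*** *Choose $B\bmod b$ members of $\mathcal W$ uniformly without replacement. Replace the $j$-th member by $K_j$ copies, where $K_j=\lfloor B/b\rfloor+1$ if it was chosen and $K_j=\lfloor B/b\rfloor$ otherwise. Set $w\leftarrow wb/B$ and return to Step 2.*

This is Algorithm 3.2 of [1], with $w$ standing for its $P_t/B$. We call one pass through Steps 2–4 a *round*. There are at most $n$ rounds, and each begins with exactly $B$ trajectories.

### 3.1. The Analysis

Let $h(\mathbf x)$ be the expected payoff of a trajectory continued from $\mathbf x$. Thus $h(())=\ell$, and

$$
h(\mathbf x)=
\begin{cases}
H(\mathbf x)&\text{if }\mathbf x\text{ is finished},\\
\mathbb E\,h(\mathbf x,X_t)&\text{if }\mathbf x\text{ is unfinished and has length }t-1.
\end{cases} \tag{3}
$$

Both proofs follow the quantity

$$
M=C+w\sum_{\mathbf x\in\mathcal W}h(\mathbf x).
$$

Write $M_t$ for its value after $t$ rounds, keeping it constant once the algorithm has stopped. Then $M_0=\ell$, and $M_n$ is the output.

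**Theorem 3.1 (Unbiasedness).** *If $\mathbb E|H(\mathbf X)|<\infty$, then every step of Algorithm 3.1 preserves the conditional mean of $M$ given the past. In particular, the output satisfies $\mathbb E(C)=\ell$.*

*Proof.* Since $M$ is linear in $H$, we may assume $H\geqslant0$.

Simulation replaces each term $wh(\mathbf x)$ by $wh(\mathbf x,X_t)$, whether that term stays in the sum or moves into $C$. By (3), its mean is unchanged.

Splitting replaces the term $wh(\mathbf x_j)$ by $(wb/B)K_jh(\mathbf x_j)$. The $b$ numbers $K_j$ are identically distributed and sum to $B$, so $\mathbb E(K_j)=B/b$. Again the mean is unchanged. ∎

**Theorem 3.2 (Efficiency).** *Let $0<\delta\leqslant1$, and suppose that for $t=1,\dots,n$:*

1. *all unfinished trajectories of length $t-1$ have the same probability $p_t$ of being unfinished one step later, and each of $p_t$ and $1-p_t$ is either zero or at least $\delta$;*
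2. *all finished trajectories of length $t$ have the same payoff $H_t\geqslant0$.*

*Then, for every budget $B$, the output satisfies*

$$
\mathbb E(C^2)\leqslant\Big(1+\frac1{B\delta}\Big)^n\ell^2 .
$$

*In particular, if $\ell>0$ and $B\geqslant n/\delta$, then $\mathrm{CV}^2=\operatorname{Var}(C)/\ell^2\leqslant\mathrm e-1$. A polynomial budget thus suffices whenever $1/\delta$ is polynomially bounded in $n$.*

*Proof.* By (3) and backward induction, $h$ takes a single value $h_t$ on the unfinished trajectories of length $t$. Splitting preserves the total weight $w|\mathcal W|$, so it leaves $M$ unchanged.

Condition on the past at the start of round $t$. Simulation replaces $B$ terms, each equal to $wh_{t-1}$, by independent copies of $wY$. Here $Y=H_t$ with probability $1-p_t$, and $Y=h_t$ otherwise. The variable $Y$ is nonnegative with mean $h_{t-1}$, and each of its possible values has probability at least $\delta$. Hence

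$$
Y\leqslant h_{t-1}/\delta,\qquad\text{and so}\qquad\operatorname{Var}(Y)\leqslant\mathbb E(Y^2)\leqslant h_{t-1}^2/\delta. \tag{4}
$$

The replaced terms total $Bwh_{t-1}\leqslant M_{t-1}$, which gives

$$
\operatorname{Var}(M_t\mid\text{past})=Bw^2\operatorname{Var}(Y)\leqslant\frac{(Bwh_{t-1})^2}{B\delta}\leqslant\frac{M_{t-1}^2}{B\delta}. \tag{5}
$$

If the algorithm has already stopped, the conditional variance is zero. In either case the conditional mean is $M_{t-1}$ by Theorem 3.1, so

$$
\mathbb E(M_t^2)\leqslant\Big(1+\frac1{B\delta}\Big)\mathbb E(M_{t-1}^2).
$$

Iterate from $M_0=\ell$ to $M_n=C$. The bound on the CV follows from $(1+1/n)^n\leqslant\mathrm e$. ∎

The network guarantee of [1, Corollary 3.1] is a direct consequence.

**Corollary 3.1 (The networks $\mathfrak S(n)$).** *For $\mathfrak S(n)$ with a common rational edge failure probability, SSMC applied to PMC gives an FPRAS for the unreliability.*

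*Proof.* By (1) and (2), Theorem 3.2 applies with $n+1$ levels and $\delta=1/(2n+1)$. Take $B=(n+1)(2n+1)$, so that $\operatorname{Var}(C)\leqslant2\bar r^2$. By Chebyshev's inequality, the average of $N=\lceil8/\varepsilon^2\rceil$ independent runs is within $\varepsilon\bar r$ of $\bar r$ with probability at least $3/4$.

The runs perform at most $NB(n+1)$ extensions, each consisting of a uniform choice of an edge and a connectivity test. The weights and the payoffs (1) are rationals of polynomial length, computable in polynomial time. ∎

**Remark 3.1 (Level-dependent constants).** The number $\delta$ was used only to bound $Y$. If $Y\leqslant\kappa_th_{t-1}$ in round $t$, with $\kappa_t\geqslant1$, then $\operatorname{Var}(Y)\leqslant(\kappa_t-1)h_{t-1}^2$. For $\ell>0$, the same proof gives

$$
\mathrm{CV}^2\leqslant\prod_{t=1}^n\Big(1+\frac{\kappa_t-1}{B}\Big)-1. \tag{6}
$$

Suppose that $0\leqslant H_1\leqslant\dots\leqslant H_n$, as in (1). Then $H_t\leqslant h_{t-1}$ and $p_th_t\leqslant h_{t-1}$. We may therefore take $\kappa_t=1/p_t$, or $\kappa_t=1$ when $p_t=0$, with no lower bound on $1-p_t$.

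For the payoff $\mathbb 1_{\{T=n\}}$, every inequality leading to (6) is then an equality. In that case (6) is the classical variance formula for fixed-effort splitting with independent levels [6, 7].

## 4. Numerical Illustration

We report no new simulations, but the bound can be compared with an existing one. For $\mathfrak S(n)$ with a common failure probability $q>0$, equations (2) and (6) give

$$
\mathrm{CV}^2\leqslant\mathrm e^{A_n/B}-1,\qquad
A_n=\sum_{t=1}^n\frac{t}{2(n+1-t)}=\frac{n+1}2\sum_{k=1}^n\frac1k-\frac n2 .
$$

A budget of order $n\log n$ therefore keeps the CV bounded, uniformly in $q$.

The experiment in [1, Section 4.1] uses $n=50$, $B=1000$ and $N=100$ runs. Since $A_{50}<89.74$, the relative error $\mathrm{CV}/\sqrt N$ is at most $3.07\%$. The estimated relative error reported there is $2.48\%$.

## 5. Concluding Remarks

Both guarantees for SSMC come from following one quantity through one round. Its mean is preserved for every integrable payoff. Under the hypotheses of Theorem 3.2, its second moment grows by a factor of at most $1+1/(B\delta)$. When $h$ varies within a level, splitting can add variance of its own. It would be useful to identify network families for which this variation is small enough to retain a polynomial budget.

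## Appendix A. The Hypotheses of the Efficiency Theorem

As printed, [1, Theorem 3.2] assumes that $f_t(x_t\mid x_1,\dots,x_{t-1})=p_t$ is constant, that $p_t=\mathcal O(1/\mathcal P_n)$ for a polynomial $\mathcal P_n$, and that $H=H_t$ on finished trajectories of length $t$. Its proof uses these assumptions as follows.

- The formula for $\mathbb E(C)$ treats $p_t$ as the probability of continuing past step $t$.
- The budget $\lceil n/p_{\min}\rceil$ is taken to be polynomial, so the $\mathcal O$ serves as a lower bound on $p_t$.
- Display (8) discards cross terms, which relies on the $H_t$ having one sign. We take them to be nonnegative, replacing $H$ by $-H$ if necessary.
- Display (11) uses $p_t/(1-p_t)\leqslant1$, that is, $1-p_t\geqslant p_t$.

These conditions imply the hypotheses of our Theorem 3.2 with $\delta=p_{\min}$, the least nonzero $p_t$. Our hypotheses are symmetric in $p_t$ and $1-p_t$. They therefore also cover the reading of $p_t$ as a stopping probability, which is used in [1, Corollary 3.1]. The later paper [9] explicitly assumes a positive payoff and works with the smaller of the two probabilities.

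**Example A.1 (Constant densities do not suffice).** Let $n\geqslant2$, and draw each coordinate uniformly from $\{1,\dots,n\}$, so that $f_t=1/n$. Stop at step $n$ if the first $n-1$ coordinates all equal 1, and at step $n-1$ otherwise. Let $H=\mathbb 1_{\{T=n\}}$. The printed hypotheses hold literally. However, $BC\sim\mathsf{Bin}(B,n^{1-n})$, so $\mathrm{CV}^2=(n^{n-1}-1)/B$. This is superpolynomial for every polynomial budget.

**Example A.2 (The lower bounds and the sign condition are needed).** Let $0<p_1<1$, $H_1=a$, and $H_t=c$ for all $t\geqslant2$. Let $\hat p$ be the fraction of trajectories that survive round 1, so that $B\hat p\sim\mathsf{Bin}(B,p_1)$. All remaining weight is eventually collected, and hence $C=a(1-\hat p)+c\hat p$.

- For $(a,c)=(0,1)$, we get $\mathrm{CV}^2=(1-p_1)/(Bp_1)$.
- For $(a,c)=(1,0)$, we get $\mathrm{CV}^2=p_1/(B(1-p_1))$.
- For $(a,c)=(-p_1,1-p_1)$, the output has mean zero and positive variance.

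Thus neither lower bound, nor the sign condition, can simply be omitted.
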